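# Beating Elemental Resampling with a Linear Number of Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elemental resampling needs about $2^p$ starts to give equivariant estimators with maximal breakdown value. We show that for every $\eta>0$ there is a constant $C$ such that $e^{\eta p}n^{O(1)}$ real operations suffice when $p\ge C$ and $n\ge Cp$. This holds for regression and for multivariate location and dispersion, whenever the clean data are in general position. It follows that $(2-\epsilon_0)^pn^{O(1)}$ operations suffice at every sample size, for an absolute $\epsilon_0>0$. Under an added small ball condition, a linear sample size and the same operation count also give bias bounded independently of $p$, for any fixed outlier fraction below $1/2$. The estimators are randomized, and fail with probability at most $e^{-n}$ on each contaminated data set. The constants are too large for practical use.

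KEY WORDS: affine equivariance, breakdown value, elemental set, multivariate location and dispersion, robust regression.

## 1 INTRODUCTION

In *multiple linear regression* (MLR) the data are $n$ cases $(x_i,Y_i)$ with $x_i\in\mathbb R^p$, and $Y_i$ is to be fitted by $x_i^T\hat\beta$. In *multivariate location and dispersion* (MLD) the cases are $x_i\in\mathbb R^p$, and the estimate is a vector together with a positive definite matrix. Put $d=p+1$ and

$$w_i=(x_i^T,Y_i)^T\ \text{ for MLR},\qquad w_i=(1,x_i^T)^T\ \text{ for MLD}.$$

*Equivariant* means regression, scale and affine equivariant for MLR, and affine equivariant for MLD.

An *elemental set* has $p_e$ cases, where $p_e=p$ for MLR and $p_e=p+1$ for MLD. Cases are in *general position* if every elemental set has linearly independent $x_i$ (MLR) or $w_i$ (MLD). Suppose some cases are replaced by arbitrary outliers, and call the rest *clean*. An equivariant estimator can withstand at most

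$$m^*=\lfloor (n-p_e)/2\rfloor$$

replacements (Rousseeuw and Leroy 1987; Davies 1987). The least trimmed squares (LTS) and minimum covariance determinant (MCD) estimators attain this bound when they cover $c_n=n-m^*$ cases.

The breakdown value is retained if the criterion is minimized over a list of trial fits that includes one clean elemental fit. With nearly half of the cases contaminated, this takes about $2^p$ random starts. The same count governs RANSAC (Fischler and Bolles 1981) and information set decoding (Prange 1962). Hawkins and Olive (2002) showed that a fixed number of starts gives zero breakdown. Olive and Hawkins (2005) restored high breakdown (HB) by adding a start based on medians, but that start is not equivariant.

Faster methods with guarantees restrict either the outliers or the clean data. Hardt and Moitra (2013) recover a hyperplane in polynomial time when the outlier fraction is below $1/d$, and give evidence of hardness beyond it for unrestricted point sets. For normal data there are polynomial time estimators (Diakonikolas et al. 2016; Ivkov and Kothari 2022). They use at least order $p^2$ cases, and Diakonikolas, Kane and Stewart (2017) give evidence that this is unavoidable. Guruswami, Hsieh and Raghavendra (2024) find a sparse vector planted in a random subspace in time $\exp(\tilde O(p^2/n))$. We know of no published improvement of the base 2 that covers all data in general position.

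This paper brings the base arbitrarily close to 1 once $p$ and $n/p$ exceed a constant. The search raises the clean fraction in small steps by reweighting the cases. A gain of $\gamma$ is obtained with probability at least $e^{-\eta\gamma p}$, and the gains add up to less than one. Section 2 constructs this step. Section 3 derives the HB estimators and, under a small ball condition, the bias bound. Sections 4 and 5 contain examples and conclusions.

## 2 PROPERTIES OF RANDOM REWEIGHTING

Real arithmetic, comparisons, elementary functions and random draws count as single operations. Eigendecompositions count as polynomially many.

A *law* $\mu$ is a probability vector on the cases, with expectation $E_\mu$. Our procedures see the data, but not the clean set or the vectors $u$ and $v$ below. A goal *costs* $c$ if the procedure reaches it with probability at least $e^{-cd}$. Costs of successive goals add.

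A number is *moderate* if its logarithm is bounded by a fixed polynomial in the constants of the statement and their reciprocals. Throughout, $d$ exceeds a suitable moderate bound. Thus guessing among a moderate number of options has negligible cost. A *reweighting* of $\mu$ is a law $\nu\le B\mu$ with $B$ moderate. Constants in $O(\cdot)$ are absolute.

**Remark 1.** We use four known results.

a) Dadush and Ramachandran (2024, Theorem 2.4), following Forster (2002): Suppose all $\mu_i\ge n^{-2}$. In $n^{O(1)}$ operations one can find either a set $T$ of cases with $\mu(T)>\operatorname{rank}(T)/d$, or numbers $h_i>0$ and a nonsingular $A$ such that $z_i=h_iAw_i$ satisfy
$$E_\mu zz^T=I,\qquad d/2\le\|z_i\|^2\le2d.$$

b) Nesterov (1998): Given a positive semidefinite quadratic form, randomized rounding of a semidefinite program yields a sign vector whose expected value is at least $2/\pi$ times the maximum over $[-1,1]^n$.

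c) Tropp (2012): If the $X_i$ are independent and $0\preceq X_i\preceq RI$, then for real $s$,
$$E\operatorname{tr}\exp\Big(s\sum X_i\Big)\le\operatorname{tr}\exp\Big(R^{-1}(e^{sR}-1)\sum EX_i\Big).$$

d) Vershynin (2018, Theorem 8.3.23): For $m$ iid draws and a class of sets of VC dimension $O(d)$, the expected largest difference between frequency and probability is $O(\sqrt{d/m})$.

The first lemma splits an arbitrary data set into pieces. On most pieces, a given projection is the sum of a part that is cheap to guess and nearly independent normal noise. The splitting is an energy increment argument like that of Frieze and Kannan (1999). The guessing uses the Stein vector of Hyvärinen (1999) and Blanchard et al. (2006).

**Lemma 1** (See appendix for proof). Fix $L,N\ge1$ and $\xi,\eta>0$. Let $\mu$ be a law on vectors $x\in\mathbb R^d$ with $\|x\|^2\le d$. A polynomial time procedure, with distribution $P$, returns a reweighting $\nu$ and a vector $\hat u$ with the following property. For each $u$ with $\|u\|\le L$, put
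$$a=\hat u^Tx,\qquad b=(u-\hat u)^Tx,\qquad\sigma^2=E_\nu b^2.$$
There is a distribution $P^*\le e^{\eta d}P$ under which $E^*\nu=\mu$ and, with probability at least $1-\xi$,
$$\big|E_\nu e^{i(jb+la)}-e^{-j^2\sigma^2/2}E_\nu e^{ila}\big|\le\xi\quad\text{for all integers }0\le j,l\le N.\tag{2.1}$$

Now fix a sufficiently small $q>0$ and put
$$K=q^{-4},\qquad\theta=q^{20},\qquad\delta=q^{100}.$$
Let $\xi_0\le q^{142}$ be a sufficiently high fixed power of $q$.

**Assumption (E1):** $E_\mu zz^T=I$, $\|z_i\|^2\le2d$ and $\mu_i\le\delta/(2Kd)$. There are a vector $v$ and sets $V$ and $G_0$ with $\delta\le\mu(V)\le2\delta$ and $\alpha=\mu(G_0)\ge1/3$, such that
$$|v^Tz|\ge1\text{ on }V,\qquad|v^Tz|\le1\text{ off }V,\qquad|v^Tz|\le\xi_0\text{ on }G_0.$$

Here $V$ holds the largest residuals and $G_0$ holds clean cases. Lemma 1 does not apply to $v$, because $\|v\|$ is unbounded. Call a subspace $U$ a *locator of size* $\kappa$ if $\dim U\le\kappa d$ and $\operatorname{dist}(v,U)\le q^{-3}$. Given a locator, we can remove most of $V$.

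**Lemma 2** (See appendix for proof). Assume (E1). Let $\nu$ be a reweighting of $\mu$ with $\nu(G_0)-\beta\nu(V^c)\ge\gamma$, where $\beta\ge0$ and $\gamma\ge\delta/6$. Given $\gamma$ and a locator of size $\kappa\le1$, a reweighting that gives $G_0$ mass at least $\beta$ costs
$$O\big(\kappa\gamma^{-1}\log(1/\nu(V^c))\big)+q\delta.$$

Locators are built with the barrier method of Batson, Spielman and Srivastava (2012), in an online form like that of Cohen, Musco and Pachocki (2016).

**Lemma 3** (See appendix for proof). Suppose $\sum p_iy_iy_i^T\preceq aI$ and $\|y_i\|^2\le\lambda/4$. Let the $\chi_i$ be independent 0–1 variables with means at most $p_i$. There is a polynomial time rule that decides from $\chi_1,\dots,\chi_{i-1}$ whether to *block* $i$, such that
$$P(i\text{ is blocked})\le8a\|y_i\|^2/\lambda^2,\qquad\sum_{i\text{ unblocked}}\chi_iy_iy_i^T\preceq(\lambda+2a)I.$$

Call $V$ *diffuse* if there are weights $0\le\pi\le1_V$ with $E_\mu\pi zz^T\preceq\theta I$ and $E_\mu(1_V-\pi)\le\theta\delta$.

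**Lemma 4** (See appendix for proof). Assume (E1).

i) A locator of size $O(\delta K)$ costs $O(\delta K)$.

ii) If $V$ is diffuse, a locator of size $O(q^{12}\delta)$ costs $O(q\delta\log(1/q))$.

Both procedures use at most $e^{qd}n^{O(1)}$ operations.

Removing $V$ gains only about $\delta$, so part i) is too expensive by itself. It becomes cheap if $V$ can first be made much more common.

**Lemma 5** (See appendix for proof). Assume (E1) and that $V$ is not diffuse. Put $\gamma_1=\theta^2\delta/5400$ and $\gamma_2=\theta^2/600$. A reweighting $\nu$ with
$$\nu(G_0)\ge\alpha+\gamma_1\qquad\text{or}\qquad\nu(G_0)-\alpha\nu(V^c)\ge\gamma_2$$
costs $q\gamma_1$.

**Proposition 6** (See appendix for proof). Assume (E1). For some $\gamma\ge q^{141}$, a reweighting that gives $G_0$ mass at least $\alpha+\gamma$ costs $\sqrt q\,\gamma/2$. The procedure uses $e^{qd}n^{O(1)}$ operations.

## 3 FASTER HIGH BREAKDOWN ALGORITHMS

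A *run* starts from the uniform law on the nonzero $w_i$ and performs $\lceil2q^{-141}\rceil$ rounds of the following steps. It stops early if a step is undefined or exceeds its operation count.

1. Delete the cases with $\mu_i<n^{-2}$ and apply Remark 1a. While a set $T$ is returned, record the weights $1_T$, delete $T$ and repeat. Renormalize $\mu$ after each deletion.
2. Record the weights $\mu_ih_i^2$. Draw $\lceil Kd\rceil$ cases independently from $\mu$, and record the weights $h_i^2\times(\text{number of times }i\text{ is drawn})$.
3. Update $\mu$ by applying the procedure of Proposition 6 to $z_i=h_iAw_i$.

The run uses coordinates relative to the first maximal linearly independent set of cases. Hence, for fixed random numbers, the recorded weights are unchanged by nonsingular linear maps of the $w_i$.

**Proposition 7** (See appendix for proof). Let $G$ be a set of at least $n/2$ nonzero cases, and fix $v$. There is a moderate $B$ such that, if $n/d$ exceeds a moderate bound, the following holds with probability at least $e^{-\sqrt qd}$. Either some recorded $T$ has $|T\cap G|>\operatorname{rank}(T)$, or in step 2 of some round:

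a) $\mu(G)\ge1/2$ and all $\mu_i\le B/n$.

b) $\mu\{i\in G:h_i|v^Tw_i|\ge\xi_0\tau\}\ge\xi_0$, where $\tau$ is the largest $h_j|v^Tw_j|$ in the sample.

c) For all $f$ and $s$, the sample frequency of $\{i\in G':|f^Tw_i|>s\}$ is within $1/20$ of its $\mu$ mass. Here $G'$ is any one set determined before the sample is drawn.

To define the estimators, pool the weights from $\lceil2ne^{\sqrt qd}\rceil$ runs and add the unit weights.

For MLR, compute each weighted least squares fit that is unique. Return the fit with the smallest LTS criterion.

For MLD, form $Q=\sum\omega_iw_iw_i^T$ for each weight vector $\omega$. If $Q$ is nonsingular, apply the classical estimator to the $c_n$ cases with the smallest $w_i^TQ^{-1}w_i$. This is one concentration step. Return the result with the smallest determinant.

Ties are broken by order of appearance. Both estimators are equivariant for fixed random numbers.

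**Theorem 8** (See appendix for proof). There is an absolute constant $a_0$ with the following property. Let $0<\eta\le1/2$, $C=\exp(\eta^{-a_0})$, $p\ge C$ and $n\ge Cp$. For suitable $q$, both estimators use $e^{\eta p}n^{O(1)}$ operations. Suppose at least $n-m^*$ cases are clean and in general position. Then, whatever the other cases are, with probability at least $1-e^{-n}$ the estimate lies in a compact subset of the parameter space that depends only on $\eta$, $n$ and the clean cases.

In this sense the breakdown value is the maximal $(m^*+1)/n$. The count is $2^{o(p)}n^{O(1)}$ whenever $p\to\infty$ and $n/p\to\infty$, however slowly. For $n\ge p^{1.01}$ and large $p$, it is $\exp(p/(\log p)^c)\,n^{O(1)}$ with an absolute $c>0$.

Part iii) below uses the device of Olive and Hawkins (2005), who let the classical fit compete with an HB fit.

**Corollary 9** (See appendix for proof).

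i) There is an absolute $\epsilon_0>0$ such that, for all $p$ and $n\ge p_e$, equivariant estimators with the guarantee of Theorem 8 can be computed in $(2-\epsilon_0)^pn^{O(1)}$ operations.

ii) If $n-m^*$ cases in general position satisfy $Y_i=x_i^T\beta$, the MLR estimators equal $\beta$ with probability at least $1-e^{-n}$.

iii) Let $p$ be fixed and the cases iid. For MLD, assume a density and finite second moments. For MLR, assume continuous errors independent of $x$, and that least squares is consistent. The estimators in i) can be modified, keeping these properties, to equal the classical estimator with probability tending to one. They are then $\sqrt n$ consistent whenever the classical estimator is.

A high breakdown value says only that the bias is finite. Under a small ball condition the bias can be bounded independently of the dimension.

**Assumption (E2):** Before contamination, any $d$ of the $w_i$ are linearly independent. With $M=n^{-1}\sum w_iw_i^T$ computed from these data, for all $f\ne0$ and $t>0$,
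$$n^{-1}\#\{i:(f^Tw_i)^2\le t^2f^TMf\}\le L\big(t+\sqrt{d/n}\big).$$

**Theorem 10** (See appendix for proof). Given $\eta>0$, $L$ and $\epsilon<1/2$, there are constants $C$ and $\Lambda$ with the following property. For $p\ge C$ and $n\ge Cp$, a linearly invariant randomized algorithm computes weights $\pi_i\in[0,1]$ in $e^{\eta p}n^{O(1)}$ operations. Suppose (E2) holds and at most $\epsilon n$ cases are then replaced arbitrarily. With probability at least $1-e^{-n}$, the contaminated data satisfy
$$\Lambda^{-1}M\preceq n^{-1}\sum\pi_iw_iw_i^T\preceq\Lambda M.\tag{3.1}$$

For MLR, (3.1) shows that the weighted fit has a residual sum of squares on the uncontaminated data at most $\Lambda^2$ times the minimum. For MLD, take Schur complements. The weighted covariance matrix is within a factor $\Lambda^2$ of the uncontaminated one in every direction. The weighted mean is within Mahalanobis distance $\Lambda$ of the uncontaminated mean.

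## 4 EXAMPLES

Let $X$ be any real $n\times p$ matrix whose $p\times p$ minors are all nonzero. Its column space is a maximum distance separable code with distance $n-p+1$. Corollary 9ii decodes this code up to half its distance, without using any algebraic structure. The count is $e^{\eta p}n^{O(1)}$ when $p\ge C$ and $n\ge Cp$.

Next let the clean cases be multivariate normal with any nonsingular covariance matrix. Remark 1d and the usual bound on the sample covariance matrix give (E2), with an absolute $L$, with high probability. Theorem 10 then bounds the bias under 49% contamination with $n=O(p)$ cases. The bound does not depend on the condition number. It includes outliers that mimic the clean data in all but one unknown direction, which is the type of configuration behind the $p^2$ barrier for polynomial time.

## 5 APPLICATIONS AND CONCLUSIONS

The $2^p$ count of elemental resampling is not forced by equivariance and maximal breakdown. The estimators of Section 3 can serve as starts for two stage estimators, and the weights of Theorem 10 can be used in methods based on a covariance matrix.

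The results have limits. The estimators do not compute LTS or MCD, the outliers must be fixed before the random numbers are drawn, and the constants rule out practical use. We prove no lower bound, and leave open the best dependence of $C$ on $\eta$.

## APPENDIX: MATHEMATICAL PROOFS

**Proof of Lemma 1.** *Choice of $\nu$.* For a law $\nu$, put $\Sigma=E_\nu xx^T$, $y=(I+\Sigma)^{-1/2}x$ and $\Gamma=E_\nu yy^T\prec I$. For two independent cases put $\rho=y^Ty'/d$. Then $|\rho|\le1$ and $E\rho^2\le1/d$.

Fix a small $\zeta$. Two cases are *neighbors* if $|\rho|>\zeta$. Let $H$ be the set of cases whose neighbors have mass at least $e^{-1/\zeta}/d$. Put
$$D(\nu)=\max_{|\psi|\le1}d^{-1}\|E_\nu(\psi-E_\nu\psi)yy^T\|_F^2.$$

A *split* replaces $\nu$ by $\nu'=W\nu/E_\nu W$. The random weight $W$ is of one of two kinds, each chosen with probability $1/2$.

- Use Remark 1b to find $\psi$ with expected value at least $D(\nu)/2-1/d$. Put $W=1\pm(\psi-E_\nu\psi)/4$ with a random sign.
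- Draw $m=\lceil\zeta^4d\rceil$ anchors from $\nu$, and let $\chi$ indicate their neighbors. Put $W=(1+\chi/E\chi)/2$ on $H$ and $W=1$ elsewhere, where $E\chi$ averages over the anchors.

At every case $W$ has mean 1, and $1/2\le W\le2\zeta^{-4}e^{1/\zeta}$. Under $P^*$, tilt the distribution of $W$ by $E_\nu W$. Then $E^*\nu'=\nu$.

Let $\Theta=E_{\nu'}yy^T-\Gamma$ have eigenvalues $t_j$. Since $E^*\Theta=0$, the potential $d^{-1}\log\det(I+\Sigma)\in[0,1]$ falls on average by
$$d^{-1}E^*\sum_j\{t_j-\log(1+t_j)\}.$$
For the first kind, averaging over the sign shows that this is at least $E^*\|\Theta\|_F^2/(2d)\ge D(\nu)/64-1/d$.

For the second kind, let $\Pi$ project onto the span of the anchors. Their neighbors have $\|\Pi y\|^2\ge\zeta^2d$, so $E^*\operatorname{tr}\Pi\Theta\ge\zeta^2d\,\nu(H)/2-m$. Apply $t-\log(1+t)\ge t/2-1$ to the $\operatorname{rank}\Pi$ largest eigenvalues. The other terms are nonnegative, so the fall is at least $\zeta^2\nu(H)/4-3\zeta^4$.

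Start from $\mu$ and make a uniformly random number of splits, fewer than $\lceil\zeta^{-4}\rceil$. Then $E^*[D(\nu)/64+\zeta^2\nu(H)/4]\le6\zeta^4$. With $P^*$ probability $1-O(\zeta)$, therefore,
$$D(\nu)\le\zeta,\qquad\nu(H)\le\zeta.\tag{A.1}$$
So far $\nu/\mu$ and $dP^*/dP$ are at most $\exp(O(\zeta^{-5}))$.

*Choice of $\hat u$.* Assume (A.1). Let $g\sim N(0,s^2I/d)$, and suppose an event has probability at least $1/2$ when the mean of $g$ is shifted to $r$. By the Cauchy–Schwarz inequality, its unshifted probability is at least
$$\tfrac14\exp(-d\|r\|^2/s^2).\tag{A.2}$$

Write $r=(I+\Sigma)^{1/2}(u-\hat u)$, so that $b=r^Ty$. Start with $\hat u\sim N(0,s_0^2I/d)$, where $s_0^2=3L^2/\eta$. After a shift by $u$ we have $E\|r\|^2\le2s_0^2$. So $\|r\|\le R=2s_0$ has probability at least $e^{-\eta d/3}/4$.

For $0\le\omega\le N$ put $f=e^{i(\omega b+la)}$ and
$$\Phi=E_\nu fy-i\omega(E_\nu f)\Gamma r.$$
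Then $\|\Phi\|\le1+NR$, and $\varphi(\omega)=E_\nu f$ satisfies $\varphi'+\omega\sigma^2\varphi=ir^T\Phi$. If $|r^T\Phi|\le\xi/N$ for all $\omega$ and $l$, solving this equation gives (2.1).

Otherwise $|r^T\Phi|\ge\xi/(2N)$ at a point of a fixed grid, since the derivative in $\omega$ is at most $2R^2+NR^3$. One of $\pm\operatorname{Re}\Phi$ and $\pm\operatorname{Im}\Phi$ then has inner product at least $\xi/(3N)$ with $r$. Hence there is a $\kappa>0$, polynomial in $\xi$, $1/N$ and $1/R$, with this property: given $\Phi$ to within $\kappa$, a step of fixed size lowers $\|r\|^2$ by $\kappa$. At most $R^2/\kappa$ steps can occur. The procedure guesses their number, and guesses $\omega$, $l$ and the direction at each step.

To estimate $\Phi$, draw $g$ and put $\lambda=\omega s$,
$$\hat f=1_{H^c}\exp\{i(\omega g^Ty+la)+\lambda^2\|y\|^2/(2d)\},\qquad\hat\Phi=E_\nu\hat fy-i\omega(E_\nu\hat f)\Gamma g.$$
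Define $\Phi_0$ like $\Phi$, with $f_0=1_{H^c}f$ in place of $f$. Then $\|\Phi-\Phi_0\|\le(1+NR)\sqrt\zeta$.

Under the shift, $g=r+sZ/\sqrt d$ with $Z$ standard normal, and
$$\hat f=f_0\{1+i\lambda Z^Ty/\sqrt d+\Psi(y)\},\qquad E_Z\Psi(y)\overline{\Psi(y')}=e^{\lambda^2\rho}-1-\lambda^2\rho.$$
Consequently
$$\hat\Phi-\Phi_0=\frac{i\lambda}{\sqrt d}E_\nu[(f_0-E_\nu f_0)yy^T]Z+E_\nu f_0\Psi y-i\omega(E_\nu\hat f-E_\nu f_0)\Gamma g.$$

The first term has mean square at most $2\lambda^2\zeta$, by (A.1). If $\lambda^2\zeta\le1$, the second has mean square at most $\lambda^4\zeta+e^{\lambda^2-1/\zeta}$. These two summands come from pairs that are not neighbors and from neighbors outside $H$. For the third term,
$$E_Z|E_\nu\hat f-E_\nu f_0|^2\le e^{\lambda^2}E|\rho|\le e^{\lambda^2}/\sqrt d,\qquad E_Z\|g\|^2\le R^2+s^2.$$

Choose $s$ with $R^4/(\kappa s^2)=\eta/3$, then $\zeta$ polynomially small, then $d$ large. Under the shift, $\|\hat\Phi-\Phi\|\le\kappa$ with probability at least $1/2$. By (A.2), the probability of (2.1) given $\nu$ is at least $e^{-3\eta d/4}$. Complete $P^*$ by conditioning on (2.1) whenever (A.1) holds. QED

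**Proof of Lemma 2.** Note that $\beta\le1$, since $G_0\subset V^c$. Draw $m=\lceil64\kappa d/\gamma\rceil$ cases from $\nu$. All lie outside $V$ with probability $\nu(V^c)^m$. Condition on this. Let $\Pi$ project onto $U^\perp$ and put
$$Q=8d\,\Pi+\sum_{j\le m}z_jz_j^T,\qquad H=\{z:zz^T\preceq Q\}.$$
Then $v^TQv\le8dq^{-6}+m$.

Add one more independent case from $\nu(\cdot\mid V^c)$ to $Q$, giving $Q'$. Split each leverage $\sup_f(f^Tz_j)^2/f^TQ'f$ between $U^\perp$ and its $Q'$-orthogonal complement. The first part is at most $1/4$, and the second parts sum to at most $\kappa d$. So at most $4\kappa d$ leverages exceed $1/2$. The new case lies in $H$ if its leverage is at most $1/2$. By exchangeability $E\nu(V^c\setminus H)\le\gamma/16$. Hence $\nu(V^c\setminus H)\le\gamma/8$ with probability at least $1/2$.

Let $T^2=256\gamma^{-1}\log(8/\gamma)$. Using the generalized inverse, put $x=\sqrt d\,Q^{-1/2}z$ on $H$ and $x=0$ elsewhere. Put $u=TQ^{1/2}v/\sqrt d$, so that $u^Tx=Tv^Tz$ on $H$. Apply Lemma 1 with $N=\lceil16/\gamma\rceil$, $\xi=\gamma/16$ and $\eta=q\delta/2$, and call the resulting law $\nu'$.

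The quantity $\nu'(G_0\cap H)-\beta\nu'(V^c)$ is at most 1 and has $P^*$ mean at least $7\gamma/8$. So with $P^*$ probability at least $\gamma/4$, it is at least $\gamma/2$ and (2.1) holds.

The Fejér kernel $F(t)=\sum_{|j|<N}(1-|j|/N)e^{ijt}$ is nonnegative, and $F(t)\ge N/2$ for $|t|\le1/N$. We may take $\xi_0\le1/(NT)$. Then (2.1) with $j=l$ gives
$$N\gamma/4\le E_{\nu'}F(u^Tx)\le1+N(e^{-\sigma^2/2}+\xi).$$
Thus $\sigma^2\le2\log(8/\gamma)$, and $\nu'(|b|\ge T/4)\le\gamma/8$.

Let $\chi$ indicate $H\cap\{|a|<T/2\}$. Where $|b|<T/4$, it equals 1 on $G_0\cap H$ and 0 on $V$. Hence $E_{\nu'}\chi(1_{G_0}-\beta)\ge\gamma/4$. Return $\chi\nu'$, normalized. QED

**Proof of Lemma 3.** Put $A_0=\lambda I$, $B_i=A_{i-1}+2p_iy_iy_i^T$ and $\ell_i=y_i^TB_i^{-1}y_i$. If $\ell_i>1/2$, block $i$ and put $A_i=B_i$. Otherwise put $A_i=B_i-\chi_iy_iy_i^T$. Every $A_i$ is positive definite, which gives the matrix bound.

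By the Sherman–Morrison formula,
$$E[A_i^{-1}\mid\text{past}]\preceq B_i^{-1}+2p_iB_i^{-1}y_iy_i^TB_i^{-1}\preceq A_{i-1}^{-1}.$$
So $EB_i^{-1}\preceq I/\lambda$, while $B_i\preceq(\lambda+2a)I$. The variable $\ell_i-\|y_i\|^2/(\lambda+2a)$ is therefore nonnegative, with mean at most $2a\|y_i\|^2/\lambda^2$. It exceeds $1/4$ if $i$ is blocked. Apply Markov's inequality. QED

**Proof of Lemma 4.** Form $S$ by including each case independently with probability $Kd\mu_i$. Put $S_0=S\setminus V$ and $S_1=S\cap V$. For $T\subset S$, let $M_T=(Kd)^{-1}\sum_Tz_iz_i^T$ and $\|f\|_T^2=f^TM_Tf$.

Call an eigenvalue of $M_S$ *bad* if it lies outside $[1/2,2]$. Remark 1c with $R=2/K$ and $s=\pm R^{-1}\log2$ shows that the expected number of bad eigenvalues is at most $2de^{-K/14}\le q^{12}\delta d$. Also $E|S_1|\le2\delta Kd$, and $P(|S|>2Kd)\le1/d$. When $|S|\le2Kd$ we have $\|v\|_{S_0}^2\le2$.

i) With probability at least $1/2$, $|S|\le2Kd$ and $M_{S_0}$ has $O(\delta Kd)$ eigenvalues below $1/2$. Their eigenvectors span a subspace within distance 2 of $v$. The procedure computes this subspace from $M_S$. It is correct if $S_1$ is empty, an event that is independent of $S_0$ and has probability at least $e^{-4\delta Kd}$.

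ii) *A subspace on which $V$ is weak.* Mark each $i\in S_1$ with probability $\pi_i$. Apply Lemma 3 to the indicators of being sampled and marked, with $y_i=z_i/\sqrt{Kd}$, $a=\theta$ and $\lambda=8/K$. The blocking probability is at most $\theta K/4$. Let $D$ consist of the unmarked or blocked cases in $S_1$. Then
$$E|D|\le\theta\delta K^2d=q^{12}\delta d,\qquad M_{S_1\setminus D}\preceq9q^4I.$$

Let $X$ be the orthogonal complement of the cases in $D$ and the bad eigenvectors. With probability at least $1/2$, we have $|S|\le2Kd$, $|S_1|\le20\delta Kd$, and $X$ has codimension $k\le20q^{12}\delta d$. Fix such an outcome. For $u\in X$,
$$\|u\|^2/2\le\|u\|_S^2\le2\|u\|^2,\qquad\|u\|_{S_1}\le3q^2\|u\|.\tag{A.3}$$
Guessing a subset of $S$ of size $O(q\delta d)$ costs $O(q\delta\log(1/q))$. The procedure guesses $D$ and so obtains $X$.

*Reference cases.* Toss coins $\chi_i$ with mean $\rho=q^5$ on $S$. Run the rule of Lemma 3 on the projections of $z_i/\sqrt{\rho Kd}$ onto $X$, with $a=2$ and $\lambda=q^{-3}$. Let $F$ be the blocked set, and let $J$ be the set of unblocked cases with $\chi_i=1$.

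Condition on $\chi_i=0$ throughout $S_1$, which costs $O(q\delta)$. Lemma 3 still applies. It gives $E|F\cap S_1|\le32q^5|S_1|=O(q\delta d)$, and $\|u\|_J^2/\rho\le2q^{-3}\|u\|^2$ on $X$.

Let $Y$ be the $M_{S_0}$-orthogonal complement of $X$. It has dimension $k$ and does not depend on the coins. Take a matrix whose columns are an orthonormal basis of $\{(f^Tz_i)_{i\in S_0}:f\in Y\}$, and let $e_i^T$ be its rows. Then $\sum e_ie_i^T=I$ and $\sum\|e_i\|^2\le k$.

Start from $A=I/8$ and visit $S_0$ in the order used above. Skip $i$ if $i\in F$ or $\ell=e_i^TA^{-1}e_i>\rho$. Otherwise add $(\chi_i/\rho-1/4)e_ie_i^T$ to $A$, which stays positive definite. The expected change in $A^{-1}$ is $A^{-1}e_ie_i^TA^{-1}$ times
$$-\frac{1-\rho/4}{1+(1/\rho-1/4)\ell}+\frac{(1-\rho)/4}{1-\ell/4}\le-\frac38+\frac13<0.$$
So $EA^{-1}\preceq8I$, and the expected number of cases with $\ell>\rho$ is at most $8k/\rho=O(q^7\delta d)$.

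Let $F'$ be the skipped set. With probability at least $1/2$, it differs from $F$ in $O(q\delta d)$ cases. The procedure guesses this difference. Put $N(f)^2=\|f\|_J^2/\rho+\|f\|_{F'}^2$. Positivity of the final $A$ gives
$$\|f\|_{S_0}\le3N(f)\qquad(f\in Y).\tag{A.4}$$
Since $J$ and $F'$ avoid $V$, we have $N(v)=O(\rho^{-1/2})$. On $X$ we have $N(u)=O(q^{-3/2})\|u\|$.

*Enumeration.* There are at most $e^{qd}$ sets $H\subset S$ with $|S\setminus H|\le20\delta Kd$. Find one such that $\|u\|_H\ge\|u\|/2$ on $X$, and $\|f\|_H\le3N(f)$ on the $M_H$-orthogonal complement of $X$. By (A.3) and (A.4), $S_0$ qualifies.

Any qualifying $H$ will do, so the enumeration adds no cost. Put $s=\|v\|_H$, and let $u$ be the $M_H$-projection of $v$ onto $X$. By (A.3),
$$\|u\|^2/4\le v^TM_Hu\le\|v\|_{S_0}\|u\|_S+s\|u\|_{S_1}\le(2+3q^2s)\|u\|.$$
Hence
$$s\le\|u\|_H+3N(v)+3N(u)=O(\rho^{-1/2})+O(q^{1/2})\,s,$$
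and $s=O(q^{-5/2})$. The eigenvectors of $M_H$ with eigenvalues below $1/4$ span a subspace of dimension at most $k$ that is within $2s\le q^{-3}$ of $v$. QED

**Proof of Lemma 5.** By semidefinite duality, the maximum of $E_\mu\pi$ subject to $0\le\pi\le1_V$ and $E_\mu\pi zz^T\preceq\theta I$ equals
$$\min_{F\succeq0}\{\theta\operatorname{tr}F+E_\mu1_V(1-z^TFz)_+\}.$$
Since $V$ is not diffuse, some $F$ has $E_\mu1_V\min(1,z^TFz)>\theta\operatorname{tr}F+\theta\delta$.

For $u\sim N(0,F)$, the mean of $1-\cos u^Tz$ is at least $\min(1,z^TFz)/3$. So for some $u$, the function $\phi_0=1-\cos u^Tz$ and the number $m=E_\mu1_V\phi_0$ satisfy $3m\ge\theta\|u\|^2+\theta\delta$. Thus
$$\|u\|\le1,\qquad m\ge\theta\delta/3,\qquad E_\mu\phi_0\le\|u\|^2/2\le3m/(2\theta).$$

Apply Lemma 1 to $z/\sqrt2$ and $\sqrt2u$, with $N=2$, $\eta=q\gamma_1/2$ and $\xi$ a high power of $q$. Put $s=1-e^{-\sigma^2/2}$ and
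$$\phi=\{1-(1-s)\cos a\}/2\in[0,1].$$
Then $s\le2\phi$ and $1-\cos a\le4\phi$. When (2.1) holds,
$$|2E_\nu\phi-E_\nu\phi_0|\le\xi,\qquad E_\nu(1-\cos b)^2\le\tfrac32-2(1-s)+\tfrac12(1-s)^4+3\xi\le3s^2+3\xi.$$
Since $\phi_0\le2(1-\cos a)+2(1-\cos b)$, the Cauchy–Schwarz inequality gives
$$E_\nu1_V\phi_0\le8E_\nu1_V\phi+4s\sqrt{\nu(V)}+4\sqrt\xi\le\frac{32}\theta E_\nu1_V\phi+\frac{2\theta}3E_\nu\phi+4\sqrt\xi.$$
The last step uses $4\sqrt t\le\theta/3+12t/\theta$.

Average over $P^*$. Since $E^*E_\nu\phi\le3m/(4\theta)+O(\xi)$, we get $E^*E_\nu\phi\le m/\theta$ and $E^*E_\nu1_V\phi\ge\theta m/100$. Now put
$$W_1=E_\nu(1-\phi)(1_{G_0}-\alpha),\qquad W_2=E_\nu\phi(1_{G_0}-\alpha1_{V^c}-\gamma_2).$$
Then $W_1+W_2\le1$ and
$$E^*(W_1+W_2)=E^*E_\nu\phi(\alpha1_V-\gamma_2)\ge\theta m/600\ge3\gamma_1.$$
So $\max(W_1,W_2)\ge\gamma_1$ with $P^*$ probability at least $\gamma_1$.

Both $\phi$ and $1-\phi$ are convex combinations of the computable weights $1/2$ and $(1\pm\cos a)/2$. One of these three weights therefore does at least as well. Guess it, multiply $\nu$ by it, and normalize. QED

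**Proof of Proposition 6.** The procedure guesses which of three cases applies.

If $V$ is diffuse, use Lemma 4ii and then Lemma 2 with $\nu=\mu$, $\gamma=\delta/6$ and $\beta=\alpha+\gamma$. The hypothesis holds because $\alpha-\beta(1-\delta)\ge\delta/6$. The cost is $O(q\gamma\log(1/q))$.

Otherwise one of the two outcomes of Lemma 5 costs at most $2q\gamma_1$. For the first, take $\gamma=\gamma_1$.

For the second, use Lemma 4i and then Lemma 2 with $\gamma=\gamma_2/2$ and $\beta=\alpha+\gamma$. Since $\nu(V^c)\ge\gamma$, the cost is $O(\delta K\gamma^{-1}\log(1/\gamma))=O(q^{56}\log(1/q))$, while $\gamma=q^{40}/1200$.

In each case the cost is at most $\sqrt q\,\gamma/2$ for small $q$. QED

**Proof of Proposition 7.** Count the first alternative as an immediate success. Suppose the removal of sets $T$ in step 1 begins with $\mu(G)\ge1/2$ and $\mu_i\le B'/n$, where $B'$ is moderate. While mass $1/4$ remains, the share of $G$ in each removed set is at most $4B'd/n\le1/8$. So mass $3/8$ always remains, the normalized $\mu(G)$ does not fall, and $B'$ at most triples.

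Let $V$ consist of the cases with the largest $h_i|v^Tw_i|$, with $\delta\le\mu(V)\le2\delta$. Let $\tau_0$ be the smallest of these values on $V$. Call the round *final* if b) holds with $\tau_0$ in place of $\tau$.

If the round is not final, then $\tau_0>0$. Assumption (E1) holds for $A^{-T}v/\tau_0$ and a set $G_0\subset G$ with $\mu(G\setminus G_0)<\xi_0$. By Proposition 6, at cost $\sqrt q\,\gamma/2$, the value of $\mu(G)$ in the next round is larger by at least $\gamma-\xi_0-1/n\ge\gamma/2$.

The gains sum to at most $1/2$. So a final round is reached within the allotted number of rounds at total cost $\sqrt q/2$. The density bound is a product of polynomially many moderate factors, which gives a).

In a final round the sample avoids $V$ at cost $O(\delta K)$, which gives b). It is then iid from a law within $2\delta$ of $\mu$. Remark 1d gives c) with conditional probability at least $1/2$. QED

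**Proof of Theorem 8.** Take $q$ to be a small absolute multiple of $\eta^2$. This gives the operation count, and every moderate bound is at most $\exp(\eta^{-a_0})$. Let $G$ be the clean set. For any fixed $v$, some run satisfies Proposition 7 with probability at least $1-e^{-2n}$.

Below, "bounded" refers to bounds that depend only on $\eta$, $n$ and the clean cases. When a)–c) hold, rescale $A$ and the $h_i$ inversely so that $\|A\|=1$. Then the clean $h_i$ are bounded away from zero. The set in b) has at least $\xi_0n/B>d$ cases. By c) with $G'=G$ and $s=0$, and by general position, the sample contains a clean elemental set.

*MLD.* General position excludes the first alternative of Proposition 7. Choose a unit $v$ with $|v^Tw_i|\ge\|w_i\|/(4n\sqrt d)$ for all $i$. A random direction has this property with positive probability.

Among any $d$ clean cases, one has $\|Aw_i\|$ bounded away from zero, and hence bounded $h_i$. By b), $\tau$ is bounded, and so is $h_j\|w_j\|$ on the sample. The matrix $Q$ of the sample weights is therefore bounded above. The clean elemental set bounds it below.

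Since there are at least $c_n$ clean cases, the concentration step selects bounded cases. So the winning determinant is bounded. The winning subset has at least $c_n-m^*\ge d$ clean cases, which bounds its smallest eigenvalue below. Its largest eigenvalue is then bounded above. The subset contains a clean case, so its mean is bounded too.

*MLR.* It suffices to find one bounded trial fit. The winning criterion is then bounded, and so are the winner's residuals at $c_n-m^*\ge p$ clean cases.

If $|T\cap G|>\operatorname{rank}(T)$, then $T$ has rank $p$ and is spanned by a clean elemental set. Its fit is bounded.

Otherwise use a)–c), with $v$ the last coordinate vector. The weights $\mu_ih_i^2$ have $Q=(A^TA)^{-1}$, so their fit satisfies $(-\hat\beta^T,1)^T=A^TAv/\|Av\|^2$. This is bounded if $\|Av\|\ge c$, where $c$ is a small constant determined by the clean cases.

If $\|Av\|<c$, the first $p$ columns of $A$ form a matrix of norm at least $1/2$. Among any $p$ clean cases, one then has $\|Aw_i\|$ bounded away from zero. By b), $\tau$ is bounded. So the fit from the sample weights has bounded weighted residual sum of squares, as it does no worse than the zero fit. The clean elemental set in the sample bounds this fit. QED

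**Proof of Corollary 9.** i) Take $\eta=1/2$. If $p<C$ or $n<Cp$, use random elemental sets as the weights. A clean one gives a bounded trial fit, as above. The probability that one is clean is at least
$$\prod_{j=0}^{p_e-1}\frac12\Big(1+\frac{p_e-j}{n-j}\Big).$$
This is bounded below if $p<C$. It is at least $2^{-p_e}(1+1/(2C))^{p_e/2}$ if $n<Cp$.

ii) By equivariance take $\beta=0$. Multiplying every $Y_i$ by $t$ leaves the clean cases fixed and multiplies $\hat\beta$ by $t$. Apply the guarantee and let $t\to\infty$.

iii) Return the classical estimator if its determinant (MLD) or LTS criterion (MLR) is at most $n$ times that of the HB estimator. The criterion of the returned estimator is still bounded, so the breakdown argument is unchanged.

For iid data, the classical determinant and the classical LTS criterion divided by $n$ are $O_P(1)$. The corresponding HB quantities are bounded away from zero in probability, by the uniform law of large numbers for ellipsoids and slabs. So the classical estimator is returned with probability tending to one. QED

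**Proof of Theorem 10.** Take $M=I$. The constants $\Lambda_j$ depend only on $\eta$, $L$ and $\epsilon$.

*Claim.* For any unit $v$, with probability at least $1-e^{-2n}$ the pooled runs contain a matrix $Q$ that, after rescaling, satisfies
$$Q\succeq I,\qquad v^TQv\le\Lambda_1.\tag{A.5}$$

Use Proposition 7, whose first alternative is excluded by (E2). Normalize $\|A\|_F=1$. Call a clean case *typical* if $t\le\|Aw_i\|\le1/t$ and $|v^Tw_i|\le1/t$. By Markov's inequality, at most $2t^2n$ clean cases violate the upper bounds.

Let $W$ be the set of clean cases with $\|Aw_i\|<t$, and put $f=A^TZ$ with $Z$ standard normal. The Paley–Zygmund inequality gives $P(\|f\|\ge1/2)\ge3/16$. Also $\sum_W(f^Tw_i)^2\le8t^2|W|$ with probability at least $7/8$. So for some $f$, half of $W$ has $|f^Tw_i|\le8t\|f\|$. By (E2), $|W|\le2Ln(8t+\sqrt{d/n})$.

For small $t$ and large $C$, the atypical clean cases therefore have $\mu$ mass below $\xi_0$. Then b) gives $\tau\le\sqrt{2d}/(\xi_0t^2)$. By (E2), and by c) with $G'$ the typical set, each unit $f$ has $|f^Tw_i|>t$ on typical cases forming at least a fifth of the sample. These cases have $h_i^2\ge dt^2/2$. This proves the claim.

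We now use the filtering idea of Diakonikolas et al. (2016). Let $\operatorname{med}(u)$ be the median of the $(u^Tw_i)^2$ in the contaminated data. Since $\epsilon<1/2$, Markov's inequality and (E2) give
$$\|u\|^2/\Lambda_2\le\operatorname{med}(u)\le\Lambda_2\|u\|^2.$$

Start with all $\pi_i=1$, and write $M_\pi=n^{-1}\sum\pi_iw_iw_i^T$. Generate a fresh pool. For each nonsingular $Q$, compute a maximizer $u$ of $u^TM_\pi u/u^TQu$. If some $u$ has $u^TM_\pi u>4\Lambda_2\operatorname{med}(u)$, multiply each $\pi_i$ by
$$1-(u^Tw_i)^2\big/\max_{\pi_j>0}(u^Tw_j)^2$$
and repeat with a new pool. Otherwise stop. Working in the coordinates of Section 3 makes the weights linearly invariant.

Each update sets a weight to zero, so there are at most $n$ updates. At each update, the clean share of the removed weight is at most $\|u\|^2/u^TM_\pi u\le1/4$. So the clean cases retain weight at least $n/4$, and (E2) gives the lower bound in (3.1).

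If $v^TM_\pi v>4\Lambda_1\Lambda_2^2$ for a unit $v$, a matrix satisfying (A.5) triggers another update. Hence the upper bound holds on stopping, except with probability at most $(n+1)e^{-2n}\le e^{-n}$. QED

## 6 References

Batson, J., Spielman, D.A., and Srivastava, N. (2012), "Twice-Ramanujan Sparsifiers," *SIAM Journal on Computing,* 41, 1704-1721.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. (2006), "In Search of Non-Gaussian Components of a High-Dimensional Distribution," *Journal of Machine Learning Research,* 7, 247-282.

Cohen, M.B., Musco, C., and Pachocki, J. (2016), "Online Row Sampling," *Proceedings of APPROX/RANDOM.*

Dadush, D., and Ramachandran, A. (2024), "Strongly Polynomial Frame Scaling to High Precision," *Proceedings of SODA,* arXiv:2402.04799.

Davies, P.L. (1987), "Asymptotic Behaviour of S-Estimates of Multivariate Location Parameters and Dispersion Matrices," *The Annals of Statistics,* 15, 1269-1292.

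Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., and Stewart, A. (2016), "Robust Estimators in High Dimensions without the Computational Intractability," *Proceedings of FOCS.*

Diakonikolas, I., Kane, D.M., and Stewart, A. (2017), "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," *Proceedings of FOCS.*

Fischler, M.A., and Bolles, R.C. (1981), "Random Sample Consensus," *Communications of the ACM,* 24, 381-395.

Forster, J. (2002), "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences,* 65, 612-625.

Frieze, A., and Kannan, R. (1999), "Quick Approximation to Matrices and Applications," *Combinatorica,* 19, 175-220.

Guruswami, V., Hsieh, J.-T., and Raghavendra, P. (2024), "Certifying Euclidean Sections and Finding Planted Sparse Vectors Beyond the $\sqrt n$ Dimension Barrier," *Proceedings of FOCS.*

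Hardt, M., and Moitra, A. (2013), "Algorithms and Hardness for Robust Subspace Recovery," *Proceedings of COLT.*

Hawkins, D.M., and Olive, D.J. (2002), "Inconsistency of Resampling Algorithms for High Breakdown Regression Estimators and a New Algorithm," *Journal of the American Statistical Association,* 97, 136-159.

Hyvärinen, A. (1999), "Fast and Robust Fixed-Point Algorithms for Independent Component Analysis," *IEEE Transactions on Neural Networks,* 10, 626-634.

Ivkov, M., and Kothari, P.K. (2022), "List-Decodable Covariance Estimation," *Proceedings of STOC.*

Nesterov, Y. (1998), "Semidefinite Relaxation and Nonconvex Quadratic Optimization," *Optimization Methods and Software,* 9, 141-160.

Olive, D.J., and Hawkins, D.M. (2005), "Robustifying Robust Estimators," preprint.

Prange, E. (1962), "The Use of Information Sets in Decoding Cyclic Codes," *IRE Transactions on Information Theory,* 8, 5-9.

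Rousseeuw, P.J., and Leroy, A.M. (1987), *Robust Regression and Outlier Detection,* New York: Wiley.

Tropp, J.A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics,* 12, 389-434.

Vershynin, R. (2018), *High-Dimensional Probability,* Cambridge: Cambridge University Press.
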